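# Near-Optimal Whole-Page Optimization for Bounded Transformer Evaluators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative re-ranking chooses and orders $L$ of $n$ candidates to maximize the score of a learned Transformer evaluator. The generators and beam searches used for this task are not known to approach the best page in polynomial time. We show that the best page can be approximated in polynomial time under a boundedness assumption. The evaluator may have any fixed depth, any width $d$, and full, causal or block-causal attention. Its Euclidean norms, Lipschitz constants and number of heads must be bounded by a constant. A randomized algorithm with access to the model then finds a page within an additive $\varepsilon$ of the optimal score per position, in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1/\varepsilon^2)}\mathrm{poly}(d)$. Under randomized Gap-ETH, the exponent $1/\varepsilon^2$ is optimal. If the evaluator's components are also uniformly analytic, as with GELU, and it accepts lists with repeated items, then its scores alone give a polynomial-time algorithm for every fixed $\varepsilon$. With ReLU, an algorithm that sees only scores can need $L^{\Omega(L)}$ calls. If attention logits may grow like $\log L$, approximation becomes NP-hard. Our guarantees are asymptotic, and the only page constraint is that no item repeats.

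## 1 Introduction

Feeds and storefronts show several items at once, and the value of each item depends on the others. Whole-page optimization treats the selection and the order as one decision [1]. In current systems, the objective is often a Transformer that reads a page and predicts the response at every position [2, 3].

Qiu et al. [3] train a generator against such an evaluator by comparing candidates through complete pages. Their convergence theorem assumes an exact update at each of the exponentially many partial pages. Their experiments measure the distance to the optimum only on a synthetic task, where all $10!$ orders can be listed. This leaves a basic question open. Can any efficient procedure find a near-optimal page for a deep Transformer evaluator? If so, are evaluator scores enough, or must the procedure look inside the model?

We answer both questions for evaluators of bounded depth and norm. The main tool is a *sketch*: a reweighted sample of $O(1/\varepsilon^2)$ placements from an optimal page. Running the evaluator on a sketch predicts the hidden state of every possible placement. Finding a page consistent with these predictions is a convex problem, and there are only polynomially many sketches.

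An algorithm that sees only scores cannot run the evaluator on a sketch. For analytic evaluators, we recover the information it needs by making a few changes to one known page and extrapolating.

Our contributions, for the evaluators of Section 3.1, are:

- We give a polynomial-time approximation scheme for bounded Transformer evaluators of any fixed depth. Its exponent is $O(1/\varepsilon^2)$ at every width and page length (Theorem 1). This order is optimal under randomized Gap-ETH, already for one ReLU layer (Theorem 3).
- For analytic evaluators, we give a polynomial-time approximation scheme that uses only the scores of lists, which may repeat items (Theorem 2).
- We show that the second result fails for ReLU, that both fail for logarithmically large attention logits unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that prefix-score beam search loses a constant even at factorial width (Propositions 5–7).

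## 2 Related Work

**Whole-page recommendation.** Wang et al. [1] optimize the presentation of a whole page, and PRM [2] models list context with self-attention. Qiu et al. [3] and Xu et al. [4] design methods for fast serving. Approximation schemes are known for explicit ranking objectives, such as diversified search ranking [5]. Our objective is the learned evaluator itself.

**Optimizing and learning attention models.** The closest work is by An, Li, Nemala and Visotsky [6]. They optimize a known Transformer with one attention layer and obtain a multiplicative guarantee in amortized time sublinear in $n$. Their running time is exponential in the key dimension and in the nonnegative rank of the attention matrix, and the bound is nontrivial when both are $o(\log n)$. We allow any fixed depth and impose no condition on dimension or rank. Our guarantee is additive, assumes bounded Euclidean norms, and is not sublinear. Bhattamishra et al. [7] learn one attention layer by querying arbitrary real vectors, whereas our queries contain only the given candidates. We know of no earlier approximation scheme for multi-layer evaluators.

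**Approximation by sampling.** Enumerating samples of an optimal solution goes back to Arora, Karger and Karpinski [8]. Arora, Frieze and Kaplan [9] use it for dense assignment objectives, in quasi-polynomial time. Barman [10] combines Maurey's dimension-free sampling [11] with convex programming. Our rounding follows [9, 12], and we use color coding [13] for short pages. Gradually replacing a guessed optimum by greedy choices is an idea of Mathieu and Schudy [14]. Our extrapolation step is Barvinok's interpolation method [15]. Viewing attention as a kernel [16] or as a map on measures [17] is standard. The new steps here are a convex consistency test that works through all layers of a causal model, and a way to recover the model's gradients at unknown pages from scores near a known page.

## 3 Methodology

We define the evaluators and extend them to weighted pages. The two algorithms and their guarantees follow.

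### 3.1 Problem formulation

Fix a request with $n\ge L\ge2$ candidates. A *list* is any $x\in[n]^L$, and a *page* is a list with distinct entries. A *token* $z=(t,a)$ places candidate $a$ at position $t$.

The positions are divided into consecutive blocks, and $\bar t$ is the last position in the block of $t$. Position $t$ attends to positions $1,\dots,\bar t$. One block gives full attention, and singleton blocks give causal attention. The two public-data evaluators of [3] use masks of this form.

The evaluator starts from embeddings $h^0_t=e(t,x_t)$. In layer $\ell=1,\dots,D$, each head computes vectors $q_t,k_t,v_t$ from $h_t^{\ell-1}$ and outputs

$$o_t=\frac{\sum_{s\le\bar t}\exp\langle q_t,k_s\rangle\,v_s}{\sum_{s\le\bar t}\exp\langle q_t,k_s\rangle}.$$

A map $\Psi$ computes $h^\ell_t$ from $h_t^{\ell-1}$ and the head outputs at $t$. The score per position is

$$r(x)=\frac1L\sum_{t=1}^L\omega(h_t^D).$$

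The *component maps* $q,k,v,\Psi,\omega$ may depend on the request, layer, head and position. The width $d$ is the largest dimension involved. We write $\mathrm{OPT}$ for the largest score of a page.

**Definition.** The evaluator is *$B$-bounded* if the following hold in Euclidean norm.

1. Each layer has at most $B$ heads.
2. There are convex sets $X_0,\dots,X_D$ and $V_1,\dots,V_D$ in the ball of radius $B$. Embeddings lie in $X_0$. In layer $\ell$, the maps $q,k,v$ have domain $X_{\ell-1}$, values $v$ lie in $V_\ell$, and $\Psi$ maps $X_{\ell-1}\times V_\ell\times\dots\times V_\ell$ into $X_\ell$. The domain of $\omega$ is $X_D$.
3. Each component map is $B$-Lipschitz and takes values of norm at most $B$.

It is *$B$-analytic* if, in addition, each component map extends holomorphically to the complex points within distance $1/B$ of its domain, with norm at most $B$ there.

Bounded embeddings and biases, matrices of bounded spectral norm, residual connections and ReLU give a bounded evaluator. Normalization $u/\sqrt{\kappa+\langle u,u\rangle}$ with fixed $\kappa>0$ is also allowed. With GELU, SiLU or tanh in place of ReLU, the evaluator is analytic. In these cases $B$ depends on the width only if the norms do.

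Throughout, $B$ and $D$ are fixed and known. The symbol $C$ denotes a constant that depends only on them and may change between occurrences. Arithmetic operations, exponentials and oracle calls have unit cost.

### 3.2 Weighted pages and sketches

**Weightings.** A *weighting* $W$ gives every token a nonnegative weight. A *soft page* has total weight one at each position. A list $x$ corresponds to the soft page $P_x$ with weight one on each $(t,x_t)$. Let $\mathcal M$ be the convex hull of the pages. It consists of the soft pages that give each candidate total weight at most one.

Write $z\preceq u$ if the position of $z$ is at most $u$. For a real or complex vector $\nu$ indexed by tokens, define the norm

$$|\nu|=\max_{1\le u\le L}\frac1u\sum_{z\preceq u}|\nu_z|.$$

The evaluator can be run on a weighting. Every token $z=(t,a)$ starts at $h_z^0=e(z)$, even if its weight is zero. It attends to the tokens $z'\preceq\bar t$ in proportion to $W_{z'}\exp\langle q_z,k_{z'}\rangle$. If all these weights vanish, the head outputs $v_z$. This defines states $h^\ell_z(W)\in X_\ell$ and a score

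$$F(W)=\frac1L\sum_zW_z\,\omega\big(h_z^D(W)\big).$$

For every list, $F(P_x)=r(x)$.

**Consistency.** Let $\phi(k)=\bigoplus_{j\ge0}k^{\otimes j}/\sqrt{j!}$, so that $\langle\phi(q),\phi(k)\rangle=\exp\langle q,k\rangle$. The *features* of a token are the Hilbert-space vectors

$$\beta_z^\ell(W)=\bigoplus_{\text{heads}}\phi(k_z)\otimes(1,v_z)\quad(1\le\ell\le D),\qquad \beta_z^{D+1}(W)=\omega\big(h_z^D(W)\big),$$

where $k_z,v_z$ are computed from $h_z^{\ell-1}(W)$. For a family $f=(f_z)$ of vectors, put

$$[\nu]_f=\max_{1\le u\le L}\frac{\big\|\sum_{z\preceq u}\nu_zf_z\big\|}{L^{3/4}u^{1/4}},\qquad \|\nu\|_W=\max_{\ell\le D+1}[\nu]_{\beta^\ell(W)}.$$

The quantity $\|P-W\|_W$ measures whether $P$ reproduces the attention statistics of $W$ when all states are held at their values under $W$. It is convex in $P$.

**Proposition 1 (Stability).** *Let the evaluator be $B$-bounded. Let $P$ be a soft page and $W$ a weighting with $|W|\le8$. Put $\sigma=\min\{\|P-W\|_P,\|P-W\|_W\}$. Then each of $|F(P)-F(W)|$, $\|P-W\|_P$ and $\|P-W\|_W$ is at most $C\sigma$.*

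Appendix A.1 contains the proof. We need both seminorms, because sampling controls the first and convex optimization controls the second.

**Sketches.** An *$m$-sketch* is a weighting $W$ with $|W|\le8$ that gives weight $L/m$ to some tokens at distinct positions and weight zero to all others. It has at most $8m$ tokens, so there are $n^{O(m)}$ sketches.

**Proposition 2 (Sampling).** *Let $P$ be a soft page and $1\le m\le L$. Independently at each position, with probability $m/L$, draw a token from $P$ and give it weight $L/m$. The resulting $W$ is an $m$-sketch with probability at least $7/8$. For any fixed family $f$ in the unit ball of a Hilbert space,*

$$\mathbb E\max_u\Big\|\sum_{z\preceq u}(W-P)_zf_z\Big\|\le\frac{2L}{\sqrt m},\qquad \mathbb E\,[W-P]_f\le\frac C{\sqrt m}.$$

**Proposition 3 (Rounding).** *A randomized polynomial-time procedure that never consults the evaluator turns any $P\in\mathcal M$ into a page $x$ such that $\mathbb E|r(x)-F(P)|\le CL^{-1/24}$ for every $B$-bounded evaluator.*

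These are proved in Appendices A.2 and A.3.

### 3.3 Search with access to the model

> **Algorithm 1.** Set $m=\lceil\varepsilon^{-2}\rceil$. If $L\le m$, enumerate all pages. Otherwise, for every $m$-sketch $W$:
>
> 1. Compute the states of all tokens under $W$.
> 2. Find $P\in\mathcal M$ that minimizes $\|P-W\|_W$ to within $\varepsilon$.
> 3. Round $P$ to a page using Proposition 3.
>
> Return the page with the highest score.

The features are infinite-dimensional, but their inner products are explicit. For $\ell\le D$,

$$\langle\beta_z^\ell,\beta_{z'}^\ell\rangle=\sum_{\text{heads}}\exp\langle k_z,k_{z'}\rangle\,\big(1+\langle v_z,v_{z'}\rangle\big).$$

Step 2 is therefore a second-order cone program of polynomial size.

Proposition 3 is too weak when $m<L\le\varepsilon^{-24}$. In that range, we first assign each candidate a uniformly random position and allow it only there. Step 2 uses only allowed tokens, and Step 3 samples the positions independently from $P$. No item can then repeat. We try $3L^L$ independent assignments, skipping those that leave a position empty.

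### 3.4 Search with evaluator scores only

Let $y$ be any page, such as the logged page, and put $\eta=\varepsilon^2$. Positions $t\le\eta L$ are *frozen*, and the other positions and their tokens are *free*. A list or soft page is *anchored* if it agrees with $y$ at the frozen positions.

For a set $S$ of tokens at distinct positions, let $y^S$ be $y$ overwritten by $S$. Define

$$\Delta_Sr=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,r(y^{S'}).$$

A *guess* $Z$ is a set of at most $8m$ free tokens at distinct positions. For a free token $z$ whose position is not used by $Z$, define the candidate score

$$\widehat Q_Z(z)=L\sum_{S\subseteq Z,\ |S|\le K}c_{|S|}\Big(\frac Lm\Big)^{|S|}\Delta_{S\cup\{z\}}r. \tag{1}$$

Set $\widehat Q_Z(z)=0$ for all other tokens. The coefficients $c_k\in[0,1]$ are given in Appendix A.5. Every list queried in (1) differs from $y$ in at most $K+1$ positions.

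**Proposition 4 (Candidate scores).** *For every $\varepsilon\in(0,1/2)$ there are $K=O(\log(1/\varepsilon))$, $m$ and $L_0$, depending only on $B,D,\varepsilon$, with the following property. Let the evaluator be $B$-analytic and $L\ge L_0$. For every anchored soft page $P$, some guess $Z$ satisfies*

$$\Big|\frac1L\sum_t\widehat Q_Z(t,w_t)-\mathrm dF(P)[P_w-P_y]\Big|\le3\varepsilon\quad\text{for all anchored lists }w.$$

Appendix A.5 contains the proof. The soft page $P$ may be far from $y$ and need not be known. Thus polynomially many tables of candidate scores approximate the gradient of $F$ at every anchored soft page.

> **Algorithm 2.** If $L<\max\{L_0,\varepsilon^{-24}\}$, enumerate all pages. Otherwise:
>
> 1. For every guess $Z$, solve an assignment problem to find an anchored page $w_Z$ maximizing $\sum_t\widehat Q_Z(t,w_t)$.
> 2. Put $T=\lceil1/\varepsilon\rceil$. For every sequence of guesses $Z_1,\dots,Z_T$, round $\frac1T\sum_iP_{w_{Z_i}}$ using Proposition 3.
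>
> Score the resulting pages and return the best.

### 3.5 Properties of the algorithms

**Theorem 1 (Access to the model).** *Fix $B$ and $D$. There is a randomized algorithm that, given $\varepsilon\in(0,1/2)$ and access to the embeddings and component maps of a $B$-bounded evaluator of depth $D$, returns a page $x$ with $r(x)\ge\mathrm{OPT}-\varepsilon$ with probability at least $2/3$. Its running time is*

$$2^{\mathrm{poly}(1/\varepsilon)}\,n^{O(1/\varepsilon^2)}\,\mathrm{poly}(d).$$

**Theorem 2 (Scores only).** *Fix $B$, $D$ and $\varepsilon\in(0,1/2)$. There is a randomized algorithm that accesses a $B$-analytic evaluator of depth $D$ only through the scores of lists in $[n]^L$, and returns a page $x$ with $r(x)\ge\mathrm{OPT}-\varepsilon$ with probability at least $2/3$. Its running time and number of calls are polynomial in $n$ and independent of the width.*

Appendices A.4 and A.6 prove these by running Algorithms 1 and 2 with $\varepsilon/C$ in place of $\varepsilon$. Repeating an algorithm and keeping the best page makes the failure probability exponentially small. Since any list can be scored, either theorem also estimates, to within $\varepsilon$, how far a given generator's page is from the optimum.

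## 4 Lower Bounds

We examine the exponent, the two regularity assumptions, and the usual search baseline. Appendix B contains the proofs.

**The exponent.** We use randomized Gap-ETH [18, 19] in its bounded-occurrence form, which follows by the reduction of [20]. It asserts that the following holds for some $c,\gamma,\delta_0>0$. Given a 3-CNF formula on $N$ variables, each in at most $c$ clauses, no randomized $O(2^{\delta_0N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

**Theorem 3 (Optimal exponent).** *Assume randomized Gap-ETH. For some constant $B$, no algorithm achieves the guarantee of Theorem 1 in time $g(\varepsilon)(nd)^{o(1/\varepsilon^2)}$, for any function $g$. This holds for one layer of full or causal attention followed by a ReLU readout.*

**Analytic components.** Theorem 1 covers ReLU, but Theorem 2 cannot.

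**Proposition 5.** *For $n=L$, there is a family of $2$-bounded, one-layer, full-attention ReLU evaluators of width one on which any algorithm that sees only scores needs $L^{\Omega(L)}$ calls to reach $\mathrm{OPT}-1/2$ with probability $2/3$.*

**Bounded attention.** Slowly growing logits already rule out an approximation scheme.

**Proposition 6.** *Allow queries and keys of norm $\sqrt{2\ln L}$, keeping the other conditions of $B$-analyticity. For some constants $B$ and $\varepsilon_0>0$, finding a page within $\varepsilon_0$ of $\mathrm{OPT}$ is NP-hard for one causal layer.*

**Beam search.** Prefix-score beam search [3] keeps the prefixes whose placed items contribute the highest total score.

**Proposition 7.** *For every even $L=n$, there is an analytic evaluator of depth zero, with constant $B$, on which prefix-score beam search of any width at most $(L/2)!$ obtains $\mathrm{OPT}-1/4$.*

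## 5 Conclusion

Whole-page optimization has an additive approximation scheme for bounded Transformer evaluators of fixed depth with full, causal or block-causal attention. Under randomized Gap-ETH, the best exponent is $\Theta(1/\varepsilon^2)$. Scores alone suffice for analytic evaluators, but not for ReLU evaluators.

The constants grow quickly with the depth and the norms, so these algorithms are not practical at current page lengths. They search separately for each request and do not handle spacing rules. Whether a trained generator with fast decoding can attain the same guarantee remains open.

## A Proofs for Section 3

On a ball of radius $R$, we have $\|k^{\otimes j}-k'^{\otimes j}\|\le jR^{j-1}\|k-k'\|$. So $\phi$ is bounded and Lipschitz there, with constants independent of the dimension. Each $\beta_z^\ell$ is therefore bounded by $C$ and is a $C$-Lipschitz function of $h_z^{\ell-1}$.

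Define the attention statistics

$$\Theta_t^\ell(W)=\frac1{\bar t}\sum_{z\preceq\bar t}W_z\,\beta_z^\ell(W). \tag{2}$$

For a token $z$ at position $t$, pair one head's part of $\Theta_t^\ell$ with $\phi(q_z)$. The result is $(\zeta,\zeta o)$, where $o$ is the head output and $\zeta$ is its denominator divided by $\bar t$. For a soft page, $\zeta\ge e^{-B^2}$.

### A.1 Proof of Proposition 1

Let

$$d_\ell=\max_{z=(t,a)}(t/L)^{3/4}\,\|h_z^\ell(P)-h_z^\ell(W)\|,$$

so $d_0=0$. If $|U|\le9$, summation by parts gives

$$\sum_{z=(s,a)\preceq u}|U_z|\,s^{-3/4}\le9\sum_{s\le u}s^{-3/4}\le36u^{1/4}.$$

Hence, for $U\in\{P,W,P-W\}$,

$$\Big\|\sum_{z\preceq u}U_z\big(\beta_z^\ell(P)-\beta_z^\ell(W)\big)\Big\|\le Cd_{\ell-1}L^{3/4}u^{1/4}. \tag{3}$$

At each token, the difference $P\beta(P)-W\beta(W)$ equals both

$$P\big(\beta(P)-\beta(W)\big)+(P-W)\beta(W)\quad\text{and}\quad W\big(\beta(P)-\beta(W)\big)+(P-W)\beta(P).$$

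Use the form that corresponds to the smaller seminorm. With (3), it gives

$$\Big\|\sum_{z\preceq u}\big(P_z\beta_z^\ell(P)-W_z\beta_z^\ell(W)\big)\Big\|\le(Cd_{\ell-1}+\sigma)L^{3/4}u^{1/4}. \tag{4}$$

Taking $u=\bar t\ge t$ shows that $\|\Theta_t^\ell(P)-\Theta_t^\ell(W)\|\le(Cd_{\ell-1}+\sigma)(L/t)^{3/4}$. Both statistics have norm at most $C$.

Fix a head and a token at position $t$. Let $(\zeta,\zeta o)$ and $(\zeta',\zeta'o')$ be its pairs under $P$ and $W$. They differ by at most $C(d_{\ell-1}+\sigma)(L/t)^{3/4}$. The identity

$$\zeta(o-o')=(\zeta o-\zeta'o')-(\zeta-\zeta')o'$$

holds even when $\zeta'=0$. Since $\zeta\ge e^{-B^2}$, $\|o'\|\le B$ and $\Psi$ is Lipschitz, we obtain $d_\ell\le C(d_{\ell-1}+\sigma)$. By induction, $d_\ell\le C\sigma$ for all $\ell\le D$.

Now (4) with $\ell=D+1$ and $u=L$ bounds $|F(P)-F(W)|$. Finally, (3) with $U=P-W$ shows that the two seminorms differ by at most $C\sigma$. ∎

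We record one consequence. If lists $x,x'$ differ in at most $\theta L$ positions, the prefix sums defining $\|P_x-P_{x'}\|_{P_x}$ have norm at most $C\min\{u,\theta L\}$. Therefore

$$|r(x)-r(x')|\le C\theta^{3/4}. \tag{5}$$

### A.2 Proof of Proposition 2

The total weights at the positions are independent, identically distributed and nonnegative, with mean one. Their running averages form a reverse martingale. The maximal inequality gives $\Pr(|W|>8)\le1/8$.

The sums $S_u=\sum_{z\preceq u}(W-P)_zf_z$ have independent, mean-zero increments with second moment at most $L/m$. By Doob's inequality,

$$\mathbb E\max_{u\le U}\|S_u\|\le2\sqrt{UL/m}.$$

Taking $U=L$ gives the first bound. The range $2^{-j-1}L<u\le2^{-j}L$ contributes at most $2^{5/4}2^{-j/4}/\sqrt m$ to $\mathbb E[W-P]_f$. Summing over $j\ge0$ gives the second. ∎

### A.3 Proof of Proposition 3

Fix a family $f$ in the unit ball of a Hilbert space. The procedure will not depend on $f$. Put $b=\lceil L^{1/3}\rceil$.

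**Merging two pages.** Given pages $v,w$ and a probability $p$, draw an arc $t\to t'$ whenever $t\ne t'$ and $w_t=v_{t'}$. The components are paths and cycles. Delete at most $2L/b$ arcs so that every remaining piece has at most $b$ positions. Independently, each piece takes its items from $w$ with probability $p$ and from $v$ otherwise.

An item can appear twice only at the two ends of a deleted arc. Replace one copy of each repeated item by an unused item, which exists because $n\ge L$. Call the resulting page $v'$.

Before this repair, the pieces contribute independent, mean-zero errors, each of norm at most twice the size of the piece. The repair changes at most $2L/b$ positions. So for every $u$,

$$\mathbb E\Big\|\sum_{z\preceq u}\big(P_{v'}-(1-p)P_v-pP_w\big)_zf_z\Big\|\le2\sqrt{bL}+\frac{4L}b\le CL^{2/3}.$$

**Rounding.** Write $P$ as a mixture of pages by the Birkhoff decomposition. Draw $N=\lceil L^{2/9}\rceil$ independent pages $w_1,\dots,w_N$ from the mixture. Start from $w_1$, and for $i=2,\dots,N$ merge the current page with $w_i$ using $p=1/i$. Let $x$ be the result, and put $S_u=\sum_{z\preceq u}(P_x-P)_zf_z$. Adding the sampling and merging errors gives

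$$\mathbb E\|S_u\|\le L/\sqrt N+CNL^{2/3}\le CL^{8/9}.$$

Consecutive sums differ by at most $2$. Applying this bound at the multiples of $\lceil L^{17/18}\rceil$ therefore gives $\mathbb E\max_u\|S_u\|\le CL^{17/18}$. Since $u\ge\|S_u\|/2$,

$$[P_x-P]_f\le2^{1/4}\big(\max_u\|S_u\|/L\big)^{3/4}.$$

By Jensen's inequality, its expectation is at most $CL^{-1/24}$. Apply this to each $\beta^\ell(P)/C$ and use Proposition 1. ∎

### A.4 Proof of Theorem 1

The case $L\le m$ takes at most $n^m$ evaluations, so assume $L>m$. Let $x^*$ be an optimal page and $P^*=P_{x^*}$.

By Proposition 2 and Markov's inequality, some $m$-sketch $W$ has $\|P^*-W\|_{P^*}\le C\varepsilon$. Proposition 1 gives

$$|F(W)-\mathrm{OPT}|\le C\varepsilon,\qquad\|P^*-W\|_W\le C\varepsilon.$$

Consider the iteration for this sketch. If $P^*$ is feasible in Step 2, the solution $P$ has $\|P-W\|_W\le C\varepsilon$. A second application of Proposition 1 gives $F(P)\ge\mathrm{OPT}-C\varepsilon$.

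If $L>\varepsilon^{-24}$, then $P^*$ is feasible, and rounding loses at most $C\varepsilon$ in expectation.

If $L\le\varepsilon^{-24}$, a random assignment allows $x^*$ with probability $L^{-L}$. One of the $3L^L$ assignments does so with probability at least $1-e^{-3}$. Independent rounding is the sampling of Proposition 2 with $m=L$. By Proposition 1, it loses at most $C/\sqrt L\le C\varepsilon$ in expectation.

In both cases $\mathrm{OPT}-r(x)$ is nonnegative. Markov's inequality bounds it by $C\varepsilon$ with overall probability at least $2/3$. There are $n^{O(m)}$ sketches and at most $2^{\mathrm{poly}(1/\varepsilon)}$ assignments, and each iteration takes time polynomial in $n$, $d$ and $1/\varepsilon$. ∎

### A.5 Proof of Proposition 4

Here $C'$ denotes a constant that may also depend on $\varepsilon$, but not on $m,L,n$ or $d$. On complexified spaces, $\langle\cdot,\cdot\rangle$ is bilinear and norms are Hermitian.

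**Lemma 1 (Extrapolation, after [15]).** *For $\rho\in(0,1]$ there is $R>1$ with the following property. For every $K$ there are $c_0,\dots,c_K\in[0,1]$ such that, whenever $G$ is holomorphic and bounded by $M$ within distance $\rho$ of $[0,1]$,*

$$\Big|G(1)-\sum_{k\le K}c_kG_k\Big|\le\frac{MR^{-K}}{R-1},$$

*where $G_k$ is the $k$th Taylor coefficient of $G$ at zero.*

*Proof.* Put $\tau=\rho/2$, $\alpha=1-e^{-1/\tau}$ and $R=(1-e^{-1-1/\tau})/\alpha$. Let $\psi(\xi)=-\tau\log(1-\alpha\xi)$, so $\psi(0)=0$ and $\psi(1)=1$. For $|\xi|\le R$, the real part of $\psi(\xi)$ lies in $[-\tau,1+\tau]$ and its imaginary part has modulus at most $\pi\tau/2$. So $\psi(\xi)$ is at distance less than $\rho$ from $[0,1]$.

By Cauchy's estimate, the $j$th coefficient of $G\circ\psi$ has modulus at most $MR^{-j}$. Truncate this series at degree $K$ and evaluate at $1$. The result is $\sum_{k\le K}c_kG_k$, where $c_k$ is the sum of the coefficients of $\psi^k$ up to degree $K$. The coefficients of $\psi^k$ are nonnegative and sum to one. ∎

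**Step 1: holomorphic extension.** The states of a token $z$ depend only on $z$ and on the statistics $\theta=(\theta^1,\dots,\theta^D)$ at its position. Write $b_z^\ell(\theta)$ for its feature, which depends only on $\theta^1,\dots,\theta^{\ell-1}$.

Let $P^0$ be a soft page and $z=(t,a)$. At $\theta=\Theta_t(P^0)$, all denominators are at least $e^{-B^2}$, and every component map is evaluated in its real domain. By Cauchy's estimate, each component map is $C$-Lipschitz within distance $1/(2B)$ of that domain. Following a small perturbation of $\theta$ through the layers therefore gives $\rho_0>0$, depending only on $B,D$, such that every $b_z^\ell$ is holomorphic and bounded by $C$ within distance $2\rho_0$ of $\Theta_t(P^0)$. Within distance $\rho_0$, its first two derivatives are bounded by $C$.

For complex $P$, define the statistics recursively by (2). As long as the earlier statistics remain in these balls,

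$$\|\Theta_t^\ell(P)-\Theta_t^\ell(P^0)\|\le C|P-P^0|+C\max_{j<\ell,\,s}\|\Theta_s^j(P)-\Theta_s^j(P^0)\|.$$

By induction, there is $\delta\in(0,1)$, depending only on $B,D$, such that $\Theta_t(P)$ stays within $\rho_0$ of $\Theta_t(P^0)$ whenever $|P-P^0|<\delta$. Thus $F$ is holomorphic and bounded by $C$ within distance $\delta$ of the soft pages. Within distance $\delta/2$, Cauchy's estimate gives

$$\big|\mathrm d^kF(P)[\nu_1,\dots,\nu_k]\big|\le(Ck)^k\,|\nu_1|\cdots|\nu_k|. \tag{6}$$

**Step 2: the gradient.** Define

$$H_z(\theta,\alpha)=b_z^{D+1}(\theta)+\sum_{\ell\le D}\langle\alpha^\ell,b_z^\ell(\theta)\rangle,$$

$$A_s^\ell=\sum_{z=(t,a):\ \bar t\ge s}\frac{P_z}{\bar t}\,\nabla_{\theta^\ell}H_z(\Theta_t,A_t). \tag{7}$$

The right side of (7) involves only $A^j$ with $j>\ell$. It therefore defines $A^D,\dots,A^1$ in turn. We claim the backpropagation formula

$$L\,\frac{\partial F}{\partial P_z}=H_z(\Theta_t,A_t),\qquad z=(t,a). \tag{8}$$

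To verify it, let dots denote derivatives in a direction $\dot P$. Differentiating (2) and exchanging sums gives

$$\sum_{\ell\le D}\sum_zP_z\langle\nabla_{\theta^\ell}H_z,\dot\Theta_t^\ell\rangle=\sum_{\ell\le D}\sum_z\langle A_t^\ell,\dot P_zb_z^\ell+P_z\dot b_z^\ell\rangle.$$

By the chain rule, the left side equals $\sum_zP_z\big(\dot b_z^{D+1}+\sum_{\ell\le D}\langle A_t^\ell,\dot b_z^\ell\rangle\big)$. Cancelling gives $\sum_zP_z\dot b_z^{D+1}=\sum_z\dot P_z\sum_{\ell\le D}\langle A_t^\ell,b_z^\ell\rangle$. Adding $\sum_z\dot P_zb_z^{D+1}$ proves (8).

**Step 3: extrapolating from $y$.** Now let $P$ be an anchored soft page. For $z=(t,a)$, let $\chi_z$ be the unit vector at $z$ minus the unit vector at $(t,y_t)$. Then

$$\nu:=P-P_y=\sum_zP_z\chi_z.$$

We have $|\nu|\le2$, and $|\chi_z|\le2/(\eta L)$ for free $z$. For such $z$, define

$$\Gamma_z(\lambda)=L\,\mathrm dF(P_y+\lambda\nu)[\chi_z].$$

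By (6), $\Gamma_z$ is holomorphic and bounded by $C/\eta$ within distance $\delta/4$ of $[0,1]$. Take the coefficients $c_k$ from Lemma 1 with $\rho=\delta/4$. For some $K=O(\log(1/\varepsilon))$, the Taylor coefficients $\Gamma_{z,k}$ satisfy

$$\Big|\Gamma_z(1)-\sum_{k\le K}c_k\Gamma_{z,k}\Big|\le\varepsilon. \tag{9}$$

**Step 4: replacing $P$ by a sketch.** Sample $W$ from $P$ as in Proposition 2, and let $E$ be the event $|W|\le8$. Let $Z$ be the set of sampled free tokens. Put

$$\hat\nu=\sum_zW_z\chi_z=\frac Lm\sum_{z\in Z}\chi_z.$$

On $E$, the set $Z$ is a guess and $|\hat\nu|\le16$. Define $\hat\Gamma_z$ like $\Gamma_z$, with $\hat\nu$ in place of $\nu$.

Fix $\lambda$ with $|\lambda|=\delta/32$, and compare $P^1=P_y+\lambda\nu$ with $P^2=P_y+\lambda\hat\nu$. On $E$, both lie within $\delta/2$ of $P_y$.

Call $t$ *active* if $\bar t>\eta L$. Every free position is active. At inactive positions, $\Theta_t$ depends only on frozen positions, so it is the same for $P^1$ and $P^2$. At an active position, (7) involves only active positions, and downward induction bounds $A$ there by $C'$.

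Consider the stages $\Theta^1,\dots,\Theta^D,A^D,\dots,A^1$ in this order, at active positions. Up to a deterministic factor of at most $1/\eta$, each has the form $\frac1L\sum_{z\in J}P_zf_z$. Here $J$ consists of the tokens in a prefix or a suffix of the positions. The vector $f_z$ is a function of the earlier stages at the position of $z$, and by Step 1 it is bounded by $C'$ and $C'$-Lipschitz. For the stages $A^\ell$, we set $f_z=0$ at inactive positions.

Let $f^1,f^2$ be these vectors under $P^1,P^2$. The two values of the sum differ by

$$\frac\lambda L\sum_{z=(t,a)\in J}(W-P)_z\big(f_z^1-f^1_{(t,y_t)}\big)+\frac1L\sum_{z\in J}P_z^2\,(f_z^2-f_z^1).$$

The family $f^1$ is deterministic, and a suffix sum is a difference of two prefix sums. By Proposition 2, the largest norm of the first term over all $J$ has expectation at most $C'/\sqrt m$. On $E$, the second term is at most $C'$ times the largest error of an earlier stage at an active position. Induction over the $2D$ stages and (8) give

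$$\mathbb E\Big[\mathbf 1_E\max_{z\text{ free}}|\hat\Gamma_z(\lambda)-\Gamma_z(\lambda)|\Big]\le\frac{C'}{\sqrt m}.$$

No union bound over tokens is needed, because all tokens at a position read the same statistics.

Apply Cauchy's formula on the circle $|\lambda|=\delta/32$ and take expectations. Since $\Pr(E)\ge7/8$, some outcome in $E$ satisfies

$$\sum_{k\le K}\max_{z\text{ free}}|\hat\Gamma_{z,k}-\Gamma_{z,k}|\le\frac{C'}{\sqrt m}. \tag{10}$$

Fix this outcome.

**Step 5: replacing derivatives by scores.** Let $z$ be a free token whose position is not used by $Z$. Then

$$\hat\Gamma_{z,k}=\frac L{k!}\Big(\frac Lm\Big)^k\sum_{z_1,\dots,z_k\in Z}\mathrm d^{k+1}F(P_y)[\chi_z,\chi_{z_1},\dots,\chi_{z_k}].$$

For $k\le K$, each derivative is at most $C'L^{-k-1}$ by (6). At most $k^2(8m)^{k-1}$ tuples repeat a token, so those tuples contribute at most $C'/m$.

The other tuples list each $k$-element subset $S\subseteq Z$ exactly $k!$ times. The difference $\Delta_{S\cup\{z\}}r$ is the average of the corresponding derivative over the soft pages

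$$P_y+\sum_{z'\in S\cup\{z\}}\xi_{z'}\chi_{z'},\qquad \xi\in[0,1]^{k+1}.$$

By (6) at order $k+2$, it differs from the derivative at $P_y$ by at most $C'L^{-k-2}$. Comparing with (1),

$$\Big|\widehat Q_Z(z)-\sum_{k\le K}c_k\hat\Gamma_{z,k}\Big|\le C'\Big(\frac1m+\frac1L\Big). \tag{11}$$

For an anchored list $w$, we have $\mathrm dF(P)[P_w-P_y]=\frac1L\sum_{t\text{ free}}\Gamma_{(t,w_t)}(1)$. The positions used by $Z$ contribute at most $C'm/L$ to this sum. Combining (9)–(11), the error in the proposition is at most

$$\varepsilon+C'\Big(\frac1{\sqrt m}+\frac mL\Big).$$

Choose $m$, and then $L_0\ge m$, so that this is at most $3\varepsilon$. ∎

### A.6 Proof of Theorem 2

Short pages are enumerated in polynomial time, so assume $L\ge\max\{L_0,\varepsilon^{-24}\}$.

Start from an optimal page. Place $y_t$ at each frozen position $t$ in turn, swapping if that item is already on the page. This changes at most $2\eta L$ positions. By (5), the resulting anchored page $x^\circ$ has $r(x^\circ)\ge\mathrm{OPT}-C\varepsilon$.

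We construct one good sequence of guesses. Put $P_0=P_{x^\circ}$. Given $P_{i-1}$, let $Z_i$ be the guess that Proposition 4 provides for it. Let $w_i=w_{Z_i}$, and set

$$P_i=\frac1T\sum_{j\le i}P_{w_j}+\Big(1-\frac iT\Big)P_{x^\circ}.$$

This is again an anchored soft page. Under $\widehat Q_{Z_i}$, the total of $w_i$ is at least that of $x^\circ$. Proposition 4 therefore gives

$$\mathrm dF(P_{i-1})[P_{w_i}-P_{x^\circ}]\ge-6\varepsilon.$$

Since $P_i-P_{i-1}=(P_{w_i}-P_{x^\circ})/T$, Taylor's theorem and (6) give

$$F(P_i)\ge F(P_{i-1})-\frac{6\varepsilon}T-\frac C{T^2}.$$

Summing over $i$ shows that $F(P_T)\ge\mathrm{OPT}-C\varepsilon$.

The mixture $P_T$ no longer contains $x^\circ$, and it is one of the mixtures that Algorithm 2 rounds. Rounding loses at most $C\varepsilon$ in expectation. Markov's inequality then gives the stated probability. The algorithm considers $n^{O(mT)}$ sequences, each at polynomial cost, and $m,T,K$ depend only on $B,D,\varepsilon$. ∎

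## B Proofs for Section 4

### B.1 Proof of Theorem 3

Take a formula as in Gap-ETH, with $M\le cN$ clauses. Fix a large constant $L$, and assume $M\ge L$. Divide the clauses into $L$ groups of at most $\lceil M/L\rceil$ clauses.

The candidates are the strings in $[7]^{\lceil M/L\rceil}$. Each has $L$ copies, so any sequence of strings can form a page. At position $t$, a string selects one satisfying local assignment for each clause of group $t$. A page thus assigns a bit to every occurrence of a variable.

Introduce one coordinate for each pair of occurrences of the same variable, so $d\le3cM$. Order each pair. In that coordinate, $e(t,a)$ is $\sqrt{L/M}$ times the first bit minus the second, where an occurrence outside group $t$ counts as zero. At most $6cM/L$ coordinates are nonzero, so $\|e(t,a)\|^2\le6c$.

Use uniform full attention, which gives $o=\frac1L\sum_te(t,x_t)$, and the readout

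$$-\frac{\|o\|_1}{\sqrt M}=-\frac1{\sqrt M}\sum_j\big(\mathrm{ReLU}(o_j)+\mathrm{ReLU}(-o_j)\big).$$

The readout is $\sqrt{3c}$-Lipschitz, so $B$ depends only on $c$. If $I(x)$ pairs have unequal bits, then

$$r(x)=-\frac{I(x)}{M\sqrt L}.$$

A satisfiable formula has $\mathrm{OPT}=0$. Conversely, a page has at most $I(x)$ inconsistent variables. Setting them arbitrarily gives an assignment that violates at most $cI(x)$ clauses. In the unsatisfiable case, therefore, $\mathrm{OPT}\le-\gamma/(c\sqrt L)$.

Accuracy $\varepsilon=\gamma/(2c\sqrt L)$ distinguishes the two cases. For large $N$, we have $nd=2^{O(N/L)}$, with an implied constant independent of $L$. An exponent $o(1/\varepsilon^2)=o(L)$ would then give time $O(2^{\delta_0N})$ for a sufficiently large constant $L$. This contradicts Gap-ETH.

For causal attention, double the number of copies, append $L$ positions with zero embeddings, and apply the readout only there. Every score is multiplied by one fixed number in $[1/4,1/2]$. ∎

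### B.2 Proof of Proposition 5

Choose a uniformly random permutation $x^*$, and let $e(t,a)=\mathbf 1[a=x_t^*]$. Uniform attention computes the fraction $\mu(x)$ of positions at which $x$ agrees with $x^*$. Let $r(x)=\mathrm{ReLU}(2\mu(x)-1)$, so $\mathrm{OPT}=1$.

Put $j=\lfloor L/2\rfloor+1$. Any fixed list has positive score with probability at most

$$\binom Lj\frac{(L-j)!}{L!}=\frac1{j!}.$$

Fix the random bits of an algorithm that makes at most $N$ calls, and follow its execution when every answer is zero. Its queries and output do not depend on $x^*$. With probability at least $1-(N+1)/j!$, they all have score zero, and the true execution coincides with this one. Success with probability $2/3$ therefore requires $N+1\ge\frac23\,j!$. ∎

### B.3 Proof of Proposition 6

By [21, 22], there are constants $\Delta$ and $\gamma_0>0$ for which it is NP-hard to approximate the traveling salesman problem with distances one and two within a factor $1+\gamma_0$. This holds even when the graph of unit distances has maximum degree $\Delta$.

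Let the $L=n$ candidates be the vertices of this graph. Embed a vertex as its indicator vector together with the indicator vector of its neighbors. Let the value be the first part. With standard basis vectors $\mathbf e_t$, set $k_t=\sqrt{2\ln L}\,\mathbf e_t$, $q_1=0$, and $q_t=\sqrt{2\ln L}\,\mathbf e_{t-1}$ for $t>1$. Each position $t>1$ then puts attention at least $1-1/L$ on position $t-1$.

Let the readout be the inner product of the head output with the position's own neighbor vector. Apart from the queries and keys, all maps are linear or bilinear with bounds depending only on $\Delta$.

The number $Lr(x)$ differs by at most one from the number of consecutive pairs in $x$ that are adjacent. So the tour given by $x$ has length $2L-Lr(x)+O(1)$. Every tour has length at least $L$. A page within $\varepsilon_0=\gamma_0/2$ of optimal therefore gives a $(1+\gamma_0)$-approximate tour for all large $L$. ∎

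### B.4 Proof of Proposition 7

Call half of the candidates *strong*. A strong item contributes $1/2$ in the first half of the page and $1$ in the second half. The other items contribute zero. Then $\mathrm{OPT}=1/2$.

Up to position $L/2$, prefixes containing only strong items score strictly higher than all others. By induction, at each of these positions the beam either contains every such prefix or is filled by them. There are $(L/2)!$ such prefixes at position $L/2$, so they fill the beam. No strong item remains for the second half, and every completed page has score $1/4$. ∎
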